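# Sampling with Autoregressive Clock Jitter: The Sharp Order of the Condition Number before Samples Collide

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how ill-conditioned the $(2N+1)\times(2N+1)$ sinc sampling matrix becomes when a clock with Gaussian AR(1) jitter drifts past Kadec's bound. Let the jitter have standard deviation $\sigma\le\sigma_0$, coefficient $\varphi\in[0,1)$ and correlation length $\tau=(1+\varphi)/(1-\varphi)$. Assume that $N\ge\tau$ and $4\sigma^2(1-\varphi)\log(2N+1)\le\theta<1$. We prove that, with probability at least $1-\eta$, the condition number is comparable to
$$
\frac{e^{\Lambda}}{(2+\Lambda)\log(2+\Lambda)}+\tau^{|\xi_N|-1/2}+\tau^{|\xi_{-N}|-1/2}+\frac{\tau^{|\xi_N+\xi_{-N}|}}{N},
\qquad \Lambda=2\pi\sigma\sqrt{\log\frac{2N+1}{\tau}},
$$
with constants depending only on $\sigma_0,\theta,\eta$. The first term is produced by the Hilbert transform of the jitter. The others depend on the jitter path only through its first and last values $\xi_{\pm N}$. For small $\sigma$ and in the same range, the logarithm of the condition number is comparable to $\Lambda$, even when $\Lambda$ is small. The formula fails for every $\theta>1$, because sampling instants then nearly collide.

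## 1. Introduction

An analog-to-digital converter (ADC) evaluates a bandlimited signal at instants supplied by an imperfect oscillator. With the sampling period normalized to one, these instants are $n+\xi_n$. Kadec's theorem [2] guarantees stable reconstruction at the Nyquist rate when $\sup_n|\xi_n|<1/4$. Timing errors, however, are random and often strongly correlated.

Gerosa and Eriksson [1] study the stationary centered Gaussian AR(1) model
$$
\xi_n=\varphi\,\xi_{n-1}+\epsilon_n,\qquad \mathbb E[\xi_n\xi_m]=\sigma^2\varphi^{|n-m|}.
$$
They prove that the infinite jittered lattice is almost surely not a set of stable sampling. For finite records they consider the matrix
$$
\mathbf A=\big(\operatorname{sinc}(m+\xi_m-n)\big)_{|m|,|n|\le N},\qquad \operatorname{sinc}x=\frac{\sin\pi x}{\pi x},
$$
and their guarantee for it rests on the following estimate.

**Theorem 1** (proof of Proposition 3 in [1]). *Let $\mathbf D=\operatorname{diag}(\xi_{-N},\dots,\xi_N)$, $\mathbf S_r=(\operatorname{sinc}^{(r)}(m-n))_{|m|,|n|\le N}$ and $\delta_N=\max_{|n|\le N}|\xi_n|$. Then*
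$$
\mathbf A=\sum_{r\ge0}\frac{\mathbf D^r\mathbf S_r}{r!},\qquad \|\mathbf S_r\|\le\pi^r,\qquad \|\mathbf A-\mathbf I\|\le e^{\pi\delta_N}-1 .
$$

This gives no lower bound on the smallest singular value once a single sample is displaced by $\pi^{-1}\log2\approx0.22$. A slow clock can drift by many sampling periods while its ticks remain almost equally spaced. *How much conditioning does such a drift cost, and which features of the path are responsible?* We answer this question up to constant factors, for records longer than the correlation length and short enough that samples do not collide.

### 1.1. Basic definitions

For $0\le\varphi<1$, put
$$
M=2N+1,\qquad \tau=\frac{1+\varphi}{1-\varphi},\qquad T=\frac M\tau,\qquad \Lambda=2\pi\sigma\sqrt{\log T},\qquad F(\Lambda)=\frac{e^\Lambda}{(2+\Lambda)\log(2+\Lambda)} .
$$
Here $\tau$ is the cumulative correlation length used in [1]. Fix $\sigma_0>0$ and $\theta\in(0,1)$. Except in Section 4.2, we assume
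$$
0<\sigma\le\sigma_0,\qquad N\ge\tau,\qquad 4\sigma^2(1-\varphi)\log M\le\theta. \tag{S}
$$

Let $W=\{-N,\dots,N\}$ and $W'=\{-N-1,\dots,N+1\}$. Set $x_n=\xi_n$ on $W$ and $x_n=0$ elsewhere, and let $t_n=n+x_n$ for $n\in\mathbb Z$.

**Definition 1** (Regular record). The record is *$K$-regular*, for $K\ge1$, if for all integers $n\ne m$
$$
\text{(R1)}\ \ |x_n-x_m|\le K|n-m|^{1/2},\qquad
\text{(R2)}\ \ |t_n-t_m|\ge \frac1K,\qquad
\text{(R3)}\ \ \sum_{j\ne n}\frac{(x_n-x_j)^2}{(n-j)^2}\le K .
$$

**Definition 2** (Conjugate jitter). The *conjugate jitter* is the sequence
$$
Y_n=\sum_{j\in W,\ j\ne n}\frac{\xi_j}{j-n}.
$$

### 1.2. Symbols and notations

We write $\|\cdot\|$ for Euclidean and operator norms, $\|v\|_I$ for the $\ell^2(I)$ norm, $\kappa(\mathbf A)=\|\mathbf A\|\|\mathbf A^{-1}\|$ and $\langle k\rangle=1+|k|$. A *block* is an interval of at most $\lceil\tau\rceil$ integers.

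An estimate holds *typically* if, for every $\eta\in(0,1)$, it holds with probability at least $1-\eta$, with constants depending only on $\sigma_0,\theta,\eta$. The symbols $c,C,\lesssim,\asymp$ refer to such constants. Finitely many typical estimates typically hold together.

We use the kernels $\mathbf H_{nm}=\mathbf 1_{n\ne m}/(n-m)$ and $\mathbf R_{nm}=\langle n-m\rangle^{-3/2}$. The Fourier symbol of $\mathbf H$ has modulus $\pi-|\omega|$ for $0<|\omega|\le\pi$. Hence either kernel $\mathbf L\in\{\mathbf H,\mathbf R\}$ satisfies
$$
\|\mathbf L\|\le5,\qquad |\mathbf L_{nm}|\le 2/\langle n-m\rangle. \tag{1}
$$
For a positive sequence $w$, let $\mathbf L^w=(w_n\mathbf L_{nm}/w_m)_{n,m\in W'}$.

Since $1-\varphi=2/(\tau+1)$, assumption (S) gives
$$
1-\frac{2k}\tau\le\varphi^k\le e^{-2k/\tau},\qquad \Lambda^2\le\pi^2\tau,\qquad \Lambda^2\lesssim\log T. \tag{2}
$$

For $\nu\in\ell^2(\mathbb Z)$, let $[\nu]^2=\sum_{n,m}\nu_n\nu_m\varphi^{|n-m|}$, so that $\sum_n\nu_n\xi_n$ has standard deviation $\sigma[\nu]$. In Fourier variables,
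$$
[\nu]^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat\nu|^2\mathcal S\,d\omega,\qquad
\mathcal S(\omega)=\frac{\tau}{\cos^2(\omega/2)+\tau^2\sin^2(\omega/2)}\le\min\Big\{\tau,\frac{\pi^2}{\tau\omega^2}\Big\}. \tag{3}
$$

We need three standard Gaussian facts [12, 13]. In the first two, $g$ is a standard Gaussian vector and $\rho\ge0$.

- *Isoperimetry.* If $E$ is closed and $\mathbb P(g\in E)\ge1/2$, then $\mathbb P(\operatorname{dist}(g,E)>\rho)\le e^{-\rho^2/2}$.
- *Concentration.* If $f$ is $L$-Lipschitz, each of the events $\pm(f(g)-\mathbb Ef(g))>L\rho$ has probability at most $e^{-\rho^2/2}$.
- *Sudakov–Fernique.* If centered Gaussian vectors satisfy $\operatorname{var}(U_i-U_j)\le\operatorname{var}(V_i-V_j)$ for all $i,j$, then $\mathbb E\max U_i\le\mathbb E\max V_i$.

### 1.3. Motivations

The closest earlier result is Proposition 3 of [1]. As $\sigma\to0$, it allows at most $\log N\le(1+o(1))(\log2)^2/(2\pi^2\sigma^2)$, which confines $\Lambda$ to values below $1$. It is one-sided and does not involve $\varphi$, although the simulations in [1] show a clear dependence on $\varphi$. Under (S), by contrast, $\Lambda$ can be of order $\sqrt\tau$.

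For the related nonuniform Fourier matrices, Yu and Townsend [3] treat displacements below $1/4$. Chen, Lin and Zhang [4] determine the worst case, up to a logarithm, for displacement bounds in $[1/4,1/2)$. Constant jitter gives a Toeplitz matrix whose symbol has a jump, and algebraic growth of inverses is known in that setting [5]. Independent perturbations of exponential bases were studied by Chistyakov and Lyubarskii [6]. We know of no earlier two-sided estimate for correlated jitter.

Our starting point is classical. Pavlov [7] and Hruščëv, Nikol'skii and Pavlov [8] related exponential bases to the Muckenhoupt condition for a generating function, and Lyubarskii and Seip [9] used a weighted discrete Hilbert transform for this purpose. Alemany and Nitzan [10] derived quantitative bounds from Pavlov's approach. Proposition 2 below is a finite version of this reduction.

The general weighted theory places the norm of the Hilbert transform between the square root and the first power of the Muckenhoupt characteristic [11]. Here that would leave a factor of two undetermined in the exponent. Our main task is therefore to evaluate the weighted norm directly.

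### 1.4. Contributions

- Under (S), we determine $\sigma_{\min}(\mathbf A)$ and $\kappa(\mathbf A)$ up to constant factors, with any prescribed confidence and uniformly in $N$, $\varphi$ and $\sigma$ (Theorem 3).
- When $\sigma$ is fixed and $N\ge\tau$ is proportional to $\tau$, we show that the growth exponent of $\kappa(\mathbf A)$ is random and depends only on the first and last timing errors (Remark 2).
- Under (S) and for small $\sigma$, we prove $\log\kappa(\mathbf A)\asymp\Lambda$ with any prescribed confidence (Proposition 4). This gives the dependence on $\varphi$ in the regime relevant to ADCs.
- We show that the restriction $\theta<1$ cannot be relaxed to any $\theta>1$ (Proposition 5).

## 2. Reduction to the conjugate jitter

In Lemma 2.1 and Proposition 2 the record is deterministic and $K$-regular, and constants may depend on $K$. Conditions (R1) and (R2) imply $|t_n-t_m|\asymp|n-m|$. The entire function
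$$
G(z)=\frac{\sin\pi z}{\pi}\prod_{j\in W}\frac{z-t_j}{z-j}
$$
has simple zeros precisely at the points $t_n$.

**Lemma 2.1.** *Let $\zeta\in\mathbb C$ satisfy $|\zeta|\le K+1$ and $|t_n+\zeta-t_j|\ge|t_n-t_j|/2$ for all $j\neq n$. Then $|G(t_n+\zeta)/\zeta|\asymp e^{Y_n}$. At $\zeta=0$ this reads $|G'(t_n)|\asymp e^{Y_n}$.*

*Proof.* Euler's product for the sine, centered at $n$, gives
$$
\Big|\frac{G(t_n+\zeta)}{\zeta}\Big|=\lim_{r\to\infty}\prod_{0<|j-n|\le r}|1+a_j|,\qquad a_j=\frac{\zeta+x_n-x_j}{n-j}.
$$
By hypothesis $|1+a_j|\gtrsim1$, so $\log|1+a_j|=\operatorname{Re}a_j+O(|a_j|^2)$. The symmetric sum of $\operatorname{Re}a_j$ equals $Y_n$, and $\sum|a_j|^2\lesssim1$ by (R3). ∎

**Proposition 2.** *Let $w_n\asymp e^{Y_n}$ on $W'$. Then $\mathbf A$ is invertible, $\|\mathbf A\|\asymp1$, and*
$$
\|\mathbf A^{-1}\|\lesssim\|\mathbf H^w\|+\|\mathbf R^w\|. \tag{4}
$$
*If $I,J\subseteq W$ are nonempty, and $\min I\ge\max J$ or $\max I\le\min J$, then*
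$$
\|\mathbf A^{-1}\|\gtrsim\frac{\|w\|_I\,\|1/w\|_J}{1+\operatorname{diam}(I\cup J)}. \tag{5}
$$

*Proof.* The Plancherel–Pólya inequality for separated points [14] gives $\|\mathbf A\|\lesssim1$. If an integer nearest to $t_N$ lies in $W$, the last row of $\mathbf A$ has an entry at least $2/\pi$. Otherwise (R2) gives $|\sin\pi t_N|\gtrsim1$. Since $|x_N|\le K$ by (R1), we then have $|\operatorname{sinc}x_N|\gtrsim1$. Thus $\|\mathbf A\|\asymp1$.

For $y\in\mathbb R^W$, put
$$
f(z)=G(z)\sum_{m\in W}\frac{c_m}{z-t_m},\qquad c_m=\frac{y_m}{G'(t_m)} .
$$
By partial fractions, $f$ is a linear combination of the functions $\operatorname{sinc}(z-k)$ with $k\in W$. Also $f(t_m)=y_m$. Hence $\mathbf A$ is invertible and
$$
\|\mathbf A^{-1}y\|^2=\sum_{k\in W}|f(k)|^2=\|f\|_{L^2}^2 .
$$

For $k\in W$, let $t_n$ be a nearest zero of $G$ and put $\zeta=k-t_n$. Then $n\in W'$ and Lemma 2.1 applies. Each $n$ arises from $O(1)$ values of $k$. For $m\ne n$, (R1) gives
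$$
\frac1{k-t_m}=\frac1{n-m}+O(|n-m|^{-3/2}).
$$
Therefore $|f(k)|\lesssim w_n\big(|(\mathbf Hc)_n|+(\mathbf R|c|)_n\big)$. Since $w_m|c_m|\asymp|y_m|$, this proves (4).

For (5), take $y_m=\mathbf 1_J(m)/G'(t_m)$, so that $c_m=y_m^2\ge0$, and let $d=1+\operatorname{diam}(I\cup J)$. Suppose that $\min I\ge\max J$, the other case being symmetric. Consider $z=t_n+v+i$ with $n\in I$ and $v$ real, $|v|<1/(2K)$.

For $m\in J$, the number $z-t_m$ has imaginary part $1$, real part at least $-C$ by (R1), and modulus $O(d)$. The reciprocals of these numbers lie in a fixed sector of opening less than $\pi$. Lemma 2.1 thus gives $|f(z)|\gtrsim w_n\|y\|^2/d$. The segments traced by $z$ are disjoint by (R2), so
$$
\|f(\cdot+i)\|_{L^2}\gtrsim\|w\|_I\,\|y\|^2/d .
$$
By Plancherel's theorem the left side is at most $e^\pi\|f\|_{L^2}$. As $\|y\|\asymp\|1/w\|_J$, (5) follows. ∎

We now return to the random record. The increments $\Delta_n=\xi_{n+1}-\xi_n$ have variance $s^2=2\sigma^2(1-\varphi)$ and correlations
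$$
\operatorname{Corr}(\Delta_0,\Delta_k)=-\tfrac12(1-\varphi)\varphi^{k-1},\qquad k\ge1. \tag{6}
$$
The last condition in (S) reads $2s^2\log M\le\theta$.

**Lemma 2.2.** *Typically, the record is $K$-regular with $K\lesssim1$.*

*Proof.* (R1). If $n,m\in W$ and $|n-m|=k$, then $\operatorname{var}(\xi_n-\xi_m)\le ks^2$. Hence $\mathbb P(|\xi_n-\xi_m|>K\sqrt k)\le2M^{-K^2}$, and a union bound handles these pairs. Typically $|\xi_{\pm N}|\lesssim1$, which extends (R1) to all integers.

(R2). Let $0<\delta\le1/2$ satisfy $(1-\delta)^2\ge\sqrt\theta$. At a point $|x|\ge1/2$, a centered Gaussian density of variance $v$ is at most $C_\theta\exp(-\sqrt\theta\,x^2/(2v))$. For $n,m\in W$ at distance $k$, it follows that
$$
\mathbb P(|t_n-t_m|<\delta)\lesssim\delta e^{-\theta k/(2s^2)}\le\delta M^{-k}.
$$
The sum over all such pairs is $O(\delta)$. Given (R1), only $O(1)$ pairs with $m\in W$ and $n\notin W$ can violate the separation, and each does so with probability $O(\delta)$. Now take $\delta$ small.

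(R3). For $n\in W$, let $Q_n$ be the sum in (R3) restricted to $j\in W$. Then $\mathbb EQ_n\le2s^2(1+\log M)\le2$. The quantity $\sqrt{Q_n}$ is a seminorm of $\Delta=(\Delta_{-N},\dots,\Delta_{N-1})$, bounded by $2\|\Delta\|$ by Hardy's inequality. By (6), the covariance matrix of $\Delta$ has norm at most $2s^2$. Concentration gives
$$
\mathbb P\big(\sqrt{Q_n}>\sqrt2+u\big)\le e^{-u^2/(16s^2)}\le M^{-u^2/8},
$$
so typically $\max_WQ_n\lesssim1$.

For $n\in W$, the terms with $j\notin W$ add $O(x_n^2/\operatorname{dist}(n,\mathbb Z\setminus W))$, which is $O(1)$ by (R1). For $n>N$ the whole sum is at most $2Q_N+C\xi_N^2$. The case $n<-N$ is symmetric. ∎

## 3. Gaussian analysis of the conjugate jitter

Truncating the jitter creates two jumps, which appear in $Y$ as logarithmic singularities. To separate them, we continue the record by its conditional expectation $\bar\xi_j=\mathbb E[\xi_j\mid\xi_n,\ n\in W]$. Thus $\bar\xi=\xi$ on $W$, and $\bar\xi_{\pm(N+k)}=\varphi^k\xi_{\pm N}$ for $k\ge1$. Define
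$$
Z_n=\sum_{j\ne n}\frac{\bar\xi_j}{j-n},\qquad
u_n=\min\Big\{1,\frac{\langle n-N\rangle}\tau\Big\}^{\xi_N}\min\Big\{1,\frac{\langle n+N\rangle}\tau\Big\}^{-\xi_{-N}} .
$$

**Lemma 3.1.** *If $|\xi_{\pm N}|\lesssim1$, then $e^{Y_n}\asymp u_ne^{Z_n}$ for all $n$. Moreover, for every finitely supported $\nu$,*
$$
\operatorname{var}\Big(\sum_n\nu_nZ_n\Big)\le\pi^2\sigma^2[\nu]^2. \tag{7}
$$

*Proof.* We have
$$
Y_n=Z_n-\xi_N\,\psi(n-N)+\xi_{-N}\,\psi(-n-N),\qquad \psi(d)=\sum_{k\ge1,\ k\ne d}\frac{\varphi^k}{k-d}.
$$
It suffices to show that $\psi(d)=\log^+(\tau/\langle d\rangle)+O(1)$. By (2), the terms with $k>2|d|$ sum to
$$
\sum_{k>2|d|}\frac{\varphi^k}k+O(1)=\log^+\frac\tau{\langle d\rangle}+O(1).
$$
For $d\le0$, the remaining terms sum to at most $2$. For $d>0$, the term $k=2d$ is at most $1$. We pair the others as $k=d\pm r$, and use $(\varphi^{d-r}-\varphi^{d+r})/r\le2(1-\varphi)\varphi^{d-r}$ to bound their total by $2$.

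Finally, $\sum\nu_nZ_n$ is a conditional expectation of $\sum_j(\mathbf H\nu)_j\xi_j$. By (3), the variance of the latter is $\sigma^2[\mathbf H\nu]^2\le\pi^2\sigma^2[\nu]^2$. ∎

We say that a sequence $h$ *has level $\lambda$* if $\sum\nu_nh_n\le\lambda[\nu]/\sqrt2$ for every finitely supported $\nu$.

**Lemma 3.2.** *Let $U\subset\mathbb Z$ be finite and $p\ge1$.*

(a) *If $U$ is covered by $q$ blocks, then with probability at least $1-1/p$,*
$$
\max_U|Z|\le C\sigma+\pi\sigma\sqrt{2\log(pq)},
$$
*where $C$ is absolute. The same holds with $\pi\xi$ in place of $Z$.*

(b) *If $\mathbb P(\max_U|Z|\le a)\ge1/2$, then with probability at least $1-1/p$ there is a sequence $h$ of level $2\pi\sigma\sqrt{\log p}$ with $\max_U|Z-h|\le a$.*

*Proof.* (a) By (7), $\operatorname{var}Z_n\le\pi^2\sigma^2$ and $\operatorname{var}(Z_n-Z_m)\le4\pi^2\sigma^2|n-m|/\tau$. The process $\pi\xi$ satisfies the same bounds. Sudakov–Fernique comparison with Brownian motion gives $\mathbb E\max_I|Z|\le C\sigma$ on each block $I$. Concentration and a union bound finish the proof.

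(b) Write $Z=\Gamma g$, with $\Gamma$ linear and $g$ standard Gaussian in $\mathbb R^M$. By (7), $\Gamma v$ has level $\sqrt2\pi\sigma\|v\|$ for every $v$. Apply isoperimetry to $E=\{v:\max_U|\Gamma v|\le a\}$ with $\rho=\sqrt{2\log p}$. ∎

Partition $W'$ into consecutive blocks $I_1,I_2,\dots$, all but the last having exactly $\lceil\tau\rceil$ points. There are $O(T)$ of them.

**Lemma 3.3.** *If $h$ has level $\lambda>0$, then*

(a) $h_n-h_m\le\lambda\sqrt{1-\varphi^{|n-m|}}$ *for all $n,m$;*

(b) $\|e^h\|_I\,\|e^{-h}\|_J\lesssim(1+\tau/\lambda)\,e^\lambda$ *for all blocks $I,J$;*

(c) $\sum_j\max_{I_j}h^2\lesssim\lambda^2$.

*Proof.* Let $\mathbf e_n$ denote the coordinate vectors. For (a), take $\nu=\mathbf e_n-\mathbf e_m$.

For (b), let $n^*$ maximize $h$ on $I$ and let $m^*$ minimize $h$ on $J$. For $n\in I$ and $m\in J$, put $a=1-\varphi^{|n-n^*|}$ and $b=1-\varphi^{|m-m^*|}$. Dropping the negative cross terms gives
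$$
[\mathbf e_n+\mathbf e_{n^*}-\mathbf e_m-\mathbf e_{m^*}]^2\le8-2a-2b .
$$
Consequently
$$
2h_n-2h_m\le h_n+h_{n^*}-h_m-h_{m^*}\le2\lambda-\frac{\lambda(a+b)}4\le2\lambda-\frac{\lambda}{8\tau}\big(|n-n^*|+|m-m^*|\big),
$$
where the last step uses (2). Exponentiate and sum over $n$ and $m$.

For (c), let $n_j$ maximize $|h|$ on $I_j$, and take $\nu=\sum_jh_{n_j}\mathbf e_{n_j}$. The matrix $(\varphi^{|n_i-n_j|})$ has bounded row sums by (2). Thus $\|\nu\|^2\le\lambda[\nu]\lesssim\lambda\|\nu\|$. ∎

Part (b) says that an extreme peak has effective width $\tau/\lambda$. Part (a) penalizes a peak and a trough that are much closer than $\tau\log\lambda$. These two effects produce the denominator of $F$.

**Lemma 3.4.** *Typically, $\|\mathbf L^{e^Z}\|\lesssim F(\Lambda)$ for $\mathbf L\in\{\mathbf H,\mathbf R\}$.*

*Proof.* By Lemma 3.2(a), typically
$$
\max_{W'}|Z|\le\Lambda/\sqrt2+C. \tag{8}
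$$
With (1), this settles the case of bounded $\Lambda$. We may therefore assume that $\Lambda$ exceeds a large constant. By (2), $\tau$ and $T$ are then large as well, and in particular $\varphi^{\lceil\tau\rceil}\ge e^{-3}$.

Call $I_j$ *high* if $\max_{I_j}|Z|>\Lambda/4$. By (1) and (8), the part of $\mathbf L^{e^Z}$ whose row or column lies outside the high blocks has norm
$$
O\big(e^{(1/4+1/\sqrt2)\Lambda}\big)=O(F(\Lambda)).
$$
It remains to treat pairs of high blocks.

*High blocks are sparse.* Let $q_0=\lceil T^{1/50}\rceil$, and let $U$ be a union of $q_0$ consecutive blocks. By Lemma 3.2(a), with probability at least $1/2$ we have $\max_U|Z|\le\Lambda/10+C\le\Lambda/8$.

Apply Lemma 3.2(b), with $p=CT$, to all $O(T)$ such sets. Typically, on each of them $Z$ is within $\Lambda/8$ of a sequence of level $2\Lambda$. That sequence exceeds $\Lambda/8$ in modulus somewhere on every high block of $U$. Lemma 3.3(c) now shows that
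$$
\text{any }q_0\text{ consecutive blocks contain }O(1)\text{ high blocks.} \tag{9}
$$

*Individual pairs.* For each pair $i,j$, put $r=|i-j|$ and apply Lemma 3.2(b) to $I_i\cup I_j$, with $a=O(1)$ and $p=CT\langle r\rangle^2$. The sum of the failure probabilities is as small as we wish when $C$ is large. So typically, on every $I_i\cup I_j$, the process $Z$ is within $O(1)$ of a sequence of level $\lambda_r=2\pi\sigma\sqrt{\log(CT\langle r\rangle^2)}$. By concavity of the square root,
$$
\lambda_r\ge\Lambda,\qquad e^{\lambda_r}\lesssim e^\Lambda\langle r\rangle^{\alpha},\qquad \alpha:=\frac{4\pi^2\sigma^2}\Lambda\le\frac1{100}.
$$

Let $b_{ij}$ be the norm of the $I_i\times I_j$ submatrix of $\mathbf L^{e^Z}$. Put $r_0=\frac16\log\Lambda$, and note that $r_0^\alpha\lesssim1$.

If $\langle r\rangle\le r_0$, then $\varphi^{|n-m|}\ge e^{-3r_0}=\Lambda^{-1/2}$ on $I_i\times I_j$. Lemma 3.3(a) and (1) give
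$$
b_{ij}\lesssim e^{\Lambda-\sqrt\Lambda/2}.
$$
If $\langle r\rangle>r_0$, then $|n-m|\gtrsim r\tau$ on $I_i\times I_j$. The Hilbert–Schmidt bound, Lemma 3.3(b) and $\Lambda\lesssim\tau$ give
$$
b_{ij}\lesssim\frac{e^\Lambda}{\Lambda}\,r^{\alpha-1}.
$$

*Summation.* By (9), for each $i$,
$$
\sum_{j\ \mathrm{high}}b_{ij}\lesssim r_0e^{\Lambda-\sqrt\Lambda/2}+\frac{e^\Lambda}\Lambda\Big(r_0^{\alpha-1}+\frac{T^\alpha\log T}{q_0}\Big)\lesssim\frac{e^\Lambda}{\Lambda\log\Lambda}.
$$
The last step uses $\log T\gtrsim\Lambda^2$. Column sums satisfy the same bound, and Schur's test completes the proof. ∎

**Lemma 3.5.** *If $\Lambda$ exceeds a sufficiently large constant, then typically there are disjoint intervals $I,J\subset W$ with*
$$
\frac{\|e^Y\|_I\,\|e^{-Y}\|_J}{1+\operatorname{diam}(I\cup J)}\gtrsim F(\Lambda).
$$

*Proof.* Put $\ell=\lceil\tau/\Lambda\rceil$ and $d=\ell+\lceil\tau\log\Lambda\rceil$. Consider the intervals $P_k=2kd+\{1,\dots,\ell\}$ and $P_k+d$, for those integers $k$ for which both lie in $[-N/2,N/2]$. There are $q\gtrsim T/\log\Lambda$ such indices. Set
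$$
\nu^{(k)}=\ell^{-1}(\mathbf 1_{P_k}-\mathbf 1_{P_k+d}),\qquad V_k=\sum_n\nu^{(k)}_nY_n .
$$

For $k\ne k'$, let $\mu=\nu^{(k)}-\nu^{(k')}$. Then $V_k-V_{k'}$ has standard deviation $\sigma[\mathbf 1_W\mathbf H\mu]$. By (2),
$$
[\mu]^2\ge4\varphi^\ell-12\varphi^{d-\ell}\ge4-C/\Lambda .
$$
Also $\|\mu\|\le2$, and $|(\mathbf H\mu)_j|\le8/|j|$ for $j\notin W$. Using the symbol of $\mathbf H$, both bounds in (3), and then (2), we obtain
$$
[\mathbf 1_W\mathbf H\mu]\ge\pi[\mu]-\frac{\pi\|\mu\|}{\sqrt\tau}-\sqrt\tau\,\|\mathbf H\mu\|_{\mathbb Z\setminus W}
\ge\pi[\mu]-\frac{2\pi}{\sqrt\tau}-\frac C{\sqrt T}\ge2\pi-\frac C\Lambda .
$$

Compare $(V_k)$ with independent centered Gaussians of standard deviation $\sqrt2\pi\sigma(1-C/\Lambda)$. The Sudakov–Fernique inequality yields
$$
\mathbb E\max_kV_k\ge\sqrt2\pi\sigma\,(1-C/\Lambda)\big(\sqrt{2\log q}-C\big)\ge\Lambda-C',
$$
because $\sqrt{\log q}\ge\sqrt{\log T}-C$ by (2).

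Each $V_k$ has standard deviation at most $\sigma(\pi[\nu^{(k)}]+C)\lesssim1$. By concentration, typically some $V_k$ is at least $\Lambda-C$. For $I=P_k$ and $J=P_k+d$, Jensen's inequality gives $\|e^Y\|_I\|e^{-Y}\|_J\ge\ell e^{V_k}$. Since $\ell/d\gtrsim1/(\Lambda\log\Lambda)$, the lemma follows. ∎

## 4. Sharp finite-dimensional conditioning

We now combine the estimates for $Z$ with the endpoint weight $u$.

**Theorem 3.** *Let $\sigma_0>0$ and $\theta,\eta\in(0,1)$. There is $C=C(\sigma_0,\theta,\eta)$ such that, under* (S) *and with probability at least $1-\eta$,*
$$
C^{-1}\le\sigma_{\max}(\mathbf A)\le C,\qquad C^{-1}\Phi\le\frac1{\sigma_{\min}(\mathbf A)}\le C\,\Phi,
$$
*where*
$$
\Phi=\frac{e^{\Lambda}}{(2+\Lambda)\log(2+\Lambda)}+\tau^{|\xi_N|-1/2}+\tau^{|\xi_{-N}|-1/2}+\frac{\tau^{|\xi_N+\xi_{-N}|}}{N}.
$$
*In particular, $\kappa(\mathbf A)\asymp\Phi$ on this event.*

*Proof.* We work on the event where Lemmas 2.2, 3.4 and 3.5 apply and, for both signs,
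$$
|\xi_{\pm N}|\le C,\qquad \big||\xi_{\pm N}|-\tfrac12\big|\ge c,\qquad |Z_n|\le C+\tfrac14\log\Big(1+\frac{|n\mp N|}\tau\Big)\quad(n\in W'). \tag{10}
$$
These conditions are typical. For the second, every centered Gaussian density is at most $1$ on $|x|\ge1/4$. For the third, apply Lemma 3.2(a) with $p=C\langle k\rangle^2$ to the $k$-th block from $\pm N$, and use $C\sqrt{\log\langle k\rangle}\le C'+\frac14\log\langle k\rangle$.

By Lemma 3.1, Proposition 2 applies with $w=ue^Z$. This gives the bounds on $\sigma_{\max}$.

Split $W'$ into $E_\pm=\{n\in W':\pm n>N-\tau/2\}$ and the remainder $E_0$. By (10),
$$
w_n\asymp\Big(\frac{\langle n\mp N\rangle}{\tau}\Big)^{\pm\xi_{\pm N}}\ \text{ on }E_\pm,\qquad w_n\asymp e^{Z_n}\ \text{ on }E_0. \tag{11}
$$

*Upper bound.* By (4), it suffices to bound the nine corresponding submatrices of $\mathbf L^w$. The $E_0\times E_0$ part is $O(F(\Lambda))$ by Lemma 3.4.

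Let $\beta=|\xi_N|$ and $U_i=\{n\in W':2^i\le\langle n-N\rangle<2^{i+1}\}$. The $U_i\times U_j$ submatrix of $\mathbf L$ has norm $O(2^{-|i-j|/2})$. This follows from (1), using the Hilbert–Schmidt norm when $|i-j|\ge2$. By (11) and Schur's test, the $E_+\times E_+$ part of $\mathbf L^w$ has norm at most
$$
C\sum_{0\le r\le\log_2(2\tau)}2^{r(\beta-1/2)}\lesssim1+\tau^{\beta-1/2}.
$$

Between $U_i\cap E_0$ and $U_j\cap E_+$, in either order, (10) and (11) bound the norm by
$$
C\,2^{(j-i)/2}\Big(\frac{2^i}\tau\Big)^{1/4}\Big(\frac\tau{2^j}\Big)^{\beta}
=C\Big(\frac{2^i}\tau\Big)^{-1/4}\Big(\frac\tau{2^j}\Big)^{\beta-1/2}.
$$
Only indices with $2^i\ge\tau/4$ and $2^j\le2\tau$ occur, so the sum is again $O(1+\tau^{\beta-1/2})$. The left endpoint is treated in the same way.

The sets $E_-$ and $E_+$ are at distance at least $N$. The Hilbert–Schmidt norm of the $E_-\times E_+$ part is therefore at most
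$$
\frac CN\|w\|_{E_-}\|1/w\|_{E_+}\lesssim\frac{(\sqrt\tau+\tau^{\xi_{-N}})(\sqrt\tau+\tau^{\xi_N})}N\lesssim\Phi,
$$
where we used $\tau\le N$ and $F\gtrsim1$. For $E_+\times E_-$, change the signs of $\xi_{\pm N}$. This proves $\|\mathbf A^{-1}\|\lesssim\Phi$.

*Lower bound.* Taking $I=J=\{0\}$ in (5) gives $\|\mathbf A^{-1}\|\gtrsim1$. Together with Lemma 3.5, this yields $\|\mathbf A^{-1}\|\gtrsim F(\Lambda)$ for every $\Lambda$.

By (11), $w_N\asymp\tau^{-\xi_N}$ and $\|w^{\pm1}\|_{E_+\cap W}\gtrsim\sqrt\tau$. Applying (5) to $\{N\}$ and $E_+\cap W$, in both orders, gives the term $\tau^{|\xi_N|-1/2}$. The left endpoint gives $\tau^{|\xi_{-N}|-1/2}$.

Finally, $w_{-N}/w_N\asymp\tau^{\xi_N+\xi_{-N}}$. Applying (5) to $\{-N\}$ and $\{N\}$, in both orders, gives the last term of $\Phi$. ∎

**Remark 1.** If $|\xi_{\pm N}|\le1/2$, the three endpoint terms are at most $1$. On the event of Theorem 3 we then have, for $\Lambda\ge2$,
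$$
\log\kappa(\mathbf A)=\Lambda-\log\Lambda-\log\log\Lambda+O(1).
$$
Within the range (S), a large condition number $k$ is thus reached when $\log(N/\tau)$ is asymptotic to $(\log k)^2/(4\pi^2\sigma^2)$.

**Remark 2.** Fix $\sigma$, and let $\tau\to\infty$ with $N\ge\tau$ and $N/\tau\to a<\infty$. Then (S) eventually holds and $\Lambda$ stays bounded. Theorem 3 gives the convergence in distribution
$$
\frac{\log\kappa(\mathbf A)}{\log N}\ \Longrightarrow\ \max\Big\{0,\ |X_+|-\tfrac12,\ |X_-|-\tfrac12,\ |X_++X_-|-1\Big\},
$$
where $X_\pm$ are centered jointly Gaussian variables with variance $\sigma^2$ and correlation $e^{-4a}$. In this regime the excursions inside the record cost only a factor that is bounded in probability, however large the fixed $\sigma$ is. An error of more than half a period in the first or last sample costs a power of $N$.

### 4.1. Small-jitter analysis

For small $\Lambda$, Theorem 3 does not say how close $\kappa(\mathbf A)$ is to $1$. That is governed by the commutator $\mathbf C=\mathbf D\mathbf S_1-\mathbf S_1\mathbf D$, whose relevance was pointed out in [1]. It is symmetric, has zero diagonal, and has off-diagonal entries $(-1)^{m-n}(\xi_m-\xi_n)/(m-n)$.

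**Lemma 4.1.** *Typically, $\|\mathbf C\|\asymp\delta_N\asymp\Lambda$.*

*Proof.* Since $T>2$, Lemma 3.2(a) gives $\delta_N\lesssim\Lambda$. Also $\|\mathbf C\|\le2\pi\delta_N$. It remains to prove $\|\mathbf C\|\gtrsim\Lambda$.

Let $b=\lceil\tau\rceil$. The set $W$ contains $q\ge1$ disjoint intervals of $b+1$ points, with $q\gtrsim T$. Label one of them $0,\dots,b$, and let $v$ be the unit vector supported there with entries $(-1)^m/\sqrt{b+1}$. Then
$$
v^t\mathbf Cv=\sum_{m=0}^ba_m\xi_m,\qquad a_m=\frac2{b+1}\sum_{0\le n\le b,\ n\ne m}\frac1{m-n}.
$$
For $m\ge2b/3$ the inner sum is at least $(2m-b)/m\ge1/2$. By (2), for $2b/3\le k\le b$ the innovation $\epsilon_k$ therefore has coefficient
$$
\sum_{m=k}^ba_m\varphi^{m-k}\gtrsim\frac{b-k+1}b .
$$
We have $\operatorname{var}\epsilon_k=\sigma^2(1-\varphi^2)\ge\sigma^2/\tau$. Hence, conditionally on the process up to the first point of the interval, $v^t\mathbf Cv$ is Gaussian with variance at least $c^2\sigma^2$.

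Conditioning successively on the $q$ intervals gives
$$
\mathbb P(\|\mathbf C\|\le c\sigma z)\le\mathbb P(|g|\le z)^q,\qquad g\sim\mathcal N(0,1).
$$
Take $z=c'\sqrt{\log(1+q)}$ with $c'\le1$. The right side tends to $0$ as $q\to\infty$, uniformly in $c'$. For each fixed $q$, it tends to $0$ as $c'\to0$. A small $c'$ thus makes it uniformly small, and $\sigma z\gtrsim\Lambda$. ∎

In particular, the commutator does not vanish as $\varphi\to1$ with $\sigma$ and $N/\tau$ fixed.

**Proposition 4.** *For $\theta,\eta\in(0,1)$ there are $\sigma_1,c,C>0$ such that, whenever* (S) *holds with $\sigma\le\sigma_1$,*
$$
\mathbb P\big(c\Lambda\le\log\kappa(\mathbf A)\le C\Lambda\big)\ge1-\eta .
$$

*Proof.* We use the preceding results with $\sigma_0=1$. Let $\Lambda_1$ be a small constant, chosen below. Take $\sigma_1\le1$ so small that $2\pi\sigma_1\sqrt{\log5}\le\Lambda_1$, and that $|\xi_{\pm N}|\le1/2$ with probability at least $1-\eta/2$. Theorem 3 then gives
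$$
\Lambda/2-C\le\log\kappa(\mathbf A)\le\Lambda+C. \tag{12}
$$
For $\Lambda\le\Lambda_1$, Theorem 1 and Lemma 4.1 give $\|\mathbf A-\mathbf I\|\lesssim\Lambda$. Together with (12), this proves the upper bound.

For the lower bound, let $N'$ be the largest integer in $[\tau,N]$ with
$$
\Lambda':=2\pi\sigma\sqrt{\log((2N'+1)/\tau)}\le\Lambda_1 .
$$
It exists because $(2\lceil\tau\rceil+1)/\tau\le5$. By maximality, $\Lambda'\ge\frac12\min\{\Lambda,\Lambda_1\}$.

Let $\mathbf P$ be the restriction to indices $|m|\le N'$. Apply Lemma 4.1 to this shorter record, and the expansion of Theorem 1 to the rows of $\mathbf P\mathbf A$. We obtain
$$
\mathbf P\mathbf A\mathbf A^t\mathbf P^t=\mathbf I+\mathbf P\mathbf C\mathbf P^t+O(\Lambda'^2),\qquad \|\mathbf P\mathbf C\mathbf P^t\|\asymp\Lambda' .
$$
Since $\mathbf P\mathbf C\mathbf P^t$ has trace zero, its extreme eigenvalues differ by at least its norm. If $\Lambda_1$ is small enough, eigenvalue interlacing gives $\kappa(\mathbf A)^2\ge1+c\Lambda'$. Thus $\log\kappa(\mathbf A)\gtrsim\min\{\Lambda,\Lambda_1\}$, and (12) completes the proof. ∎

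### 4.2. The collision threshold

**Proposition 5.** *Let $0<\sigma\le\sigma_0$ and $4\sigma^2(1-\varphi)\log M\ge\theta>1$. For $0<\gamma<1-1/\theta$,*
$$
\mathbb P\big(\sigma_{\min}(\mathbf A)>M^{-\gamma}\big)\le C(\sigma_0)\,M^{\gamma+1/\theta-1}.
$$

*Proof.* Put $\delta=M^{-\gamma}/\pi$, and let $X$ count the indices $-N\le n<N$ with $\Delta_n\in[-1,-1+\delta]$. Since $1/(2s^2)\le\theta^{-1}\log M$, we have $\mathbb EX\gtrsim M^{1-\gamma-1/\theta}$.

By (6), two distinct increments have correlation $\rho\in[-1/2,0]$. On the negative quadrant, their joint density is therefore at most $(1-\rho^2)^{-1/2}\le1+\rho^2$ times the product of the marginal densities. The squared correlations at nonzero lags sum to less than $1$. Hence $\operatorname{var}X\le2\,\mathbb EX$ and $\mathbb P(X=0)\le2/\mathbb EX$.

If $X>0$, two sampling instants are within $\delta$ of each other. By Parseval's identity, the corresponding rows of $\mathbf A$ differ by at most $\pi\delta$ in norm. Thus $\sigma_{\min}(\mathbf A)\le M^{-\gamma}$. ∎

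The hypothesis of Proposition 5 forces $\tau\le8\sigma_0^2\log M$, so that $\Phi=M^{o(1)}$ in probability. Also $\sigma_{\max}(\mathbf A)\ge2/\pi$ whenever $|\xi_0|\le N$. The estimates of Theorem 3 for both $\sigma_{\min}$ and $\kappa$ therefore fail for every $\theta>1$.

## 5. Conclusions and future work

Between one correlation length and the collision threshold, the conditioning of the AR(1)-jittered sinc matrix has two sources. The interior of the record contributes $F(\Lambda)$, through a narrow peak and a nearby trough of the conjugate jitter. The first and last samples contribute powers of $\tau$, with a threshold of one half of a sampling period. In the interior term, correlation acts only by replacing the number of samples with the number of correlation lengths.

We have not treated the critical value $\theta=1$, and our constants are not explicit. We also do not know whether the interior term has an exact asymptotic constant. Finally, the first-order surrogate $\mathbf I+\mathbf D\mathbf S_1$ of [1] lacks the product structure used in Section 2, and its conditioning for large $\Lambda$ remains to be determined.

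## References

[1] D. Gerosa, T. Eriksson, Sampling with autoregressive clock jitter: infinite-dimensional stability failure and finite-dimensional conditioning, arXiv:2606.03942 (2026).

[2] M. I. Kadec, The exact value of the Paley–Wiener constant, Soviet Math. Dokl. 5 (1964) 559–561.

[3] A. Yu, A. Townsend, On the stability of unevenly spaced samples for interpolation and quadrature, arXiv:2202.04722 (2022).

[4] L. Chen, R. Lin, H. Zhang, Smallest singular value estimates for nonuniform Fourier matrices via periodic nonuniform sampling, arXiv:2608.21960 (2026).

[5] A. Böttcher, M. Embree, L. N. Trefethen, Piecewise continuous Toeplitz matrices and operators: slow approach to infinity, SIAM J. Matrix Anal. Appl. 24 (2002) 484–489.

[6] G. Chistyakov, Yu. Lyubarskii, Random perturbations of exponential Riesz bases in $L^2(-\pi,\pi)$, Ann. Inst. Fourier 47 (1997) 201–255.

[7] B. S. Pavlov, Basicity of an exponential system and Muckenhoupt's condition, Soviet Math. Dokl. 20 (1979) 655–659.

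[8] S. V. Hruščëv, N. K. Nikol'skii, B. S. Pavlov, Unconditional bases of exponentials and of reproducing kernels, Lecture Notes in Math. 864, Springer, 1981, 214–335.

[9] Yu. Lyubarskii, K. Seip, Complete interpolating sequences for Paley–Wiener spaces and Muckenhoupt's $(A_p)$ condition, Rev. Mat. Iberoamericana 13 (1997) 361–376.

[10] T. Alemany, S. Nitzan, On the lower Riesz basis bound of exponential systems over an interval, arXiv:2501.11598 (2025).

[11] S. Petermichl, The sharp bound for the Hilbert transform on weighted Lebesgue spaces in terms of the classical $A_p$ characteristic, Amer. J. Math. 129 (2007) 1355–1375.

[12] C. Borell, The Brunn–Minkowski inequality in Gauss space, Invent. Math. 30 (1975) 207–216.

[13] R. J. Adler, J. E. Taylor, Random Fields and Geometry, Springer, 2007.

[14] R. M. Young, An Introduction to Nonharmonic Fourier Series, Academic Press, 1980.
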